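# A Short Proof of the Asymptotic Normality of the Moment Estimator for Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** He and Einmahl (2024) proved that the moment estimator of a real-valued extreme value index is asymptotically normal for independent, non-identically distributed data. They assume that the average distribution is continuous with a tail approaching a max-domain of attraction, that the tail covariances converge, and that the bias is negligible. We give a short proof of their theorem, including its variance formula, without empirical process theory. The excess moments are monotone in the threshold, and each is an integral of the preceding one. One induction therefore reduces them all to sums of independent variables. Under their additional stability conditions, a separate short argument gives their weighted functional central limit theorem, and with it the probability space on which they state their result.

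**MSC2020 subject classifications:** Primary 62G32, 62G20; secondary 62G30, 60F17.

**Keywords and phrases:** Extreme value index, heterogeneous data, moment estimator, random threshold, weighted tail empirical process.

## 1. Introduction

Suppose that $p$ independent observations are available, each with its own distribution, and that the tail of their average distribution is to be estimated. For a positive extreme value index $\gamma$, Einmahl and He (2023) found the limit law of the Hill (1975) estimator in this setting. He and Einmahl (2024) treated every $\gamma\in\mathbb R$, using the moment estimator of Dekkers, Einmahl and de Haan (1989). Their main theorem gives a normal limit whose variance depends explicitly on the heterogeneity.

Their proof starts from the functional central limit theorem of the 2023 paper, transfers it to general $\gamma$, and applies the Skorohod representation and Vervaat's lemma. The random threshold is then absorbed into a random time change of the tail empirical process. Controlling this time change takes five further lemmas, with separate arguments for $\gamma>0$, $\gamma=0$ and $\gamma<0$.

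An older approach compares the random threshold with a deterministic one. For the Hill estimator it appears in Hsing (1991), and Stupfler (2019) develops it for average excesses of i.i.d. heavy-tailed data. The work closest in method to ours is Daouia, Hachem and Stupfler (2026). According to its abstract, on which our description rests, it derandomizes empirical mean excesses under heterogeneity and dependence. It applies the result to Hill, Weissman and Expected Shortfall estimators for heavy tails. We claim no novelty for the principle of fixing the threshold, or for its application to the first moment.

The moment estimator also involves squared excesses, and it must be treated for all signs of $\gamma$. Our proof rests on two observations.

- Let $G_j(y)$ be the $j$th empirical excess moment over the level $y$. Then $G_j$ is monotone and $G_j(y)=j\int_y^\infty G_{j-1}$. The effect of the random threshold on $G_j$ therefore follows from the mere consistency of $G_{j-1}$.
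- For $\gamma\le0$, the logarithms can be ignored until the end, where the error is bounded by the next moment.

No time change is needed, and a finite endpoint causes no difficulty. The probabilistic tools are Chebyshev's inequality and Lyapunov's central limit theorem. The threshold itself is located by the argument of Ghosh (1971).

Section 2 states the results. Its assumptions and theorems are numbered as in He and Einmahl (2024). Section 3 contains the proofs, which use no result from that paper or from Einmahl and He (2023). Theorem 2.1, proved by symmetrization in the manner of Marcus and Zinn (1984), serves only to construct a common probability space. A reader interested in convergence in distribution can skip it. We do not revisit quantile and endpoint estimation.

## 2. Asymptotic theory

### 2.1. Tail empirical process theory

For each $p$, let $X_1,\dots,X_p$ be independent, with survival functions $T_{p1},\dots,T_{pp}$. Put
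$$
T_p(t)=\frac1p\sum_{i=1}^pT_{pi}(t),\qquad H_p(s,t)=\frac1p\sum_{i=1}^pT_{pi}(s)T_{pi}(t).
$$
Throughout, $T_p$ is continuous. Every $T_{pi}$ is then continuous, so almost surely there are no ties.

Let $T$ be a survival function with right endpoint $x^*\in(0,\infty]$. A sequence $t_p$ is *intermediate* if $t_p\to x^*$ and $pT(t_p)\to\infty$. For $x>0$ write
$$
\phi_\gamma(x)=\frac{x^{-\gamma}-1}{\gamma},\qquad \phi_0(x)=-\log x,\qquad \tau_xt=t+\phi_\gamma(x)f(t).
$$
Here $f$ is the usual auxiliary function: $f(t)=\gamma t$ if $\gamma>0$, $f(t)=-\gamma(x^*-t)$ if $\gamma<0$, and $f(t)=\int_t^{x^*}T(s)\,ds/T(t)$ if $\gamma=0$.

**Assumption 2.1.** Along every intermediate sequence, $T_p(t_p)/T(t_p)\to1$. Moreover, $1-T$ is in the max-domain of attraction with index $\gamma\in\mathbb R$, that is,
$$
\lim_{t\uparrow x^*}T(\tau_xt)/T(t)=x,\qquad x>0. \tag{1}
$$

**Assumption 2.2.** For some $C<\infty$ and $t_0<x^*$, we have $T_p(t)\le CT(t)$ for all $t\ge t_0$ and all large $p$.

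**Assumption 2.3.** The integers $k=k(p)$ satisfy $k\to\infty$ and $k/p\to0$.

**Assumption 2.4.** There is a function $R$ such that $H_p(\tau_xt_p,\tau_yt_p)/T(t_p)\to R(x,y)$ for all $x,y>0$ and all intermediate sequences.

Let $u_p$ be the $(1-k/p)$-quantile of $1-T_p$. Define $I_p(0)=V_p(0)=0$ and, for $x>0$,
$$
I_p(x)=\frac pkT_p(\tau_xu_p),\qquad 
V_p(x)=\sqrt k\Big(\frac1k\sum_{i=1}^p\mathbf 1[X_i>\tau_xu_p]-I_p(x)\Big).
$$
Thus $I_p(1)=1$, and $V_p$ is the centered tail empirical process.

**Lemma 2.1.** *Under Assumptions 2.1, 2.3 and 2.4, we have $T(u_p)\sim k/p$ and, for all $x,y,c>0$,*
$$
I_p(x)\to x,\qquad \operatorname{cov}(V_p(x),V_p(y))\to K(x,y):=\min\{x,y\}-R(x,y),
$$
*and $R(cx,cy)=cR(x,y)$.*

Let $V$ be a centered Gaussian process on $[0,2]$ with $V(0)=0$ and covariance $K$. The bound $\operatorname{var}(V_p(x)-V_p(y))\le|I_p(x)-I_p(y)|$ gives $\operatorname{var}(V(x)-V(y))\le|x-y|$, so we may take $V$ continuous.

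**Theorem 2.1.** *Let Assumptions 2.1–2.4 hold. If $\gamma\ne0$, let $0\le\eta<1/2$. If $\gamma=0$, suppose that for some $C<\infty$ and $\beta\in(0,1)$,*
$$
T(\tau_xt)\le Cx^\beta T(t)\quad\text{for all $t$ close to $x^*$ and all small $x$}, \tag{2}
$$
*and let $0\le\eta<\beta/2$. Then, with $0/0:=0$, the process $V_p(x)/x^\eta$ converges weakly in $\ell^\infty([0,2])$ to $V(x)/x^\eta$. The limit has uniformly continuous paths almost surely.*

Call a probability space carrying the samples and $V$ a *coupling* if $V_p(x)\to V(x)$ in probability for every $x\in(0,1]$. Under the conditions of Theorem 2.1 a coupling exists. Indeed, the almost sure representation theorem (van der Vaart and Wellner, 1996, Theorem 1.10.4 and Addendum 1.10.5) provides copies of the samples and of $V$ for which $\sup_{0<x\le2}|V_p(x)-V(x)|/x^\eta\to0$ almost surely.

### 2.2. Asymptotic normality of the moment and Hill estimators

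With $X_{1:p}\le\dots\le X_{p:p}$ the order statistics, put
$$
M_p^{(j)}=\frac1k\sum_{i=0}^{k-1}(\log X_{p-i:p}-\log X_{p-k:p})^j .
$$
The Hill and moment estimators are $\hat\gamma_H=M_p^{(1)}$ and $\hat\gamma_M=\hat\gamma_H+\hat\gamma_-$, where
$$
\hat\gamma_-=1-\frac12\Big(1-\frac{(M_p^{(1)})^2}{M_p^{(2)}}\Big)^{-1}.
$$
Write $\gamma_+=\max\{\gamma,0\}$, $\gamma_-=\min\{\gamma,0\}$ and $s_p=f(u_p)/u_p$, so that $s_p=\gamma$ when $\gamma>0$. The bias conditions are that, for some $\eta,\delta>0$,
$$
\sup_{0<x\le1+\delta}\frac{\sqrt k\,|I_p(x)-x|}{x^\eta}\to0, \tag{3}
$$
and that
$$
\sqrt k\,s_p\to0\quad\text{if }\gamma\le0. \tag{4}
$$

Abbreviate $a=-\gamma_-\ge0$ and $\phi=\phi_{\gamma_-}$. Let $\nu_0$ be the unit mass at $1$. For $j\ge1$, define on $(0,1]$ the measure
$$
\nu_j(dx)=-d\phi^j(x)=j\phi^{j-1}(x)x^{a-1}\,dx .
$$
Since $0\le\phi(x)\le-\log x$ on $(0,1]$, every positive power of $x$ is $\nu_j$-integrable. Put
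$$
\mu_j=\int x\,\nu_j(dx)=\int_0^1\phi^j(x)\,dx,\qquad L_j(v)=\int v\,d\nu_j-j\mu_{j-1}v(1),\qquad M_j=L_j(V).
$$
In particular, $\mu_0=1$, $\mu_1=1/(1+a)$ and $\mu_2=2/\{(1+a)(1+2a)\}$.

**Theorem 2.2.** *Under Assumptions 2.1, 2.3 and 2.4 and conditions (3) and (4), for every integer $j\ge1$,*
$$
\sqrt k\Big(\frac{M_p^{(j)}}{s_p^j}-\mu_j\Big)=L_j(V_p)+o_P(1). \tag{5}
$$
*These variables converge to the $M_j$ jointly in distribution, and in probability on every coupling.*

For $b\ge0$ let $m_R(b)=(1+b)\int_0^1u^bR(1,1/u)\,du$.

**Theorem 2.3.** *Under the conditions of Theorem 2.2,*
$$
\sqrt k(\hat\gamma_H-\gamma_+)\to\Gamma_+:=\gamma_+M_1\sim N\big(0,\gamma_+^2(1-R(1,1))\big),
$$
$$
\sqrt k(\hat\gamma_--\gamma_-)\to\Gamma_-:=(1-\gamma_-)^2(1-2\gamma_-)\big\{-2M_1+\tfrac12(1-2\gamma_-)M_2\big\},
$$
$$
\sqrt k(\hat\gamma_M-\gamma)\to\Gamma:=\Gamma_++\Gamma_-\sim N\big(0,\sigma_\gamma^2(1-\nabla_\gamma)\big),
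$$
*jointly in distribution, and in probability on every coupling. For $\gamma\ge0$,*
$$
\sigma_\gamma^2=1+\gamma^2,\qquad \nabla_\gamma=\frac{(1-\gamma)^2R(1,1)+2\gamma\,m_R(0)}{1+\gamma^2}.
$$
*For $\gamma<0$,*
$$
\sigma_\gamma^2=\frac{(1-\gamma)^2(1-2\gamma)(1-\gamma+6\gamma^2)}{(1-3\gamma)(1-4\gamma)},
$$
$$
\nabla_\gamma=\frac{(1-2\gamma)(1-3\gamma)(1-4\gamma)R(1,1)-4\gamma(1-4\gamma)m_R(-\gamma)+12\gamma(1-\gamma)(1-2\gamma)m_R(-2\gamma)}{1-\gamma+6\gamma^2}.
$$

**Remark 1.** He and Einmahl (2024) state these results for $j=1,2$, under the additional conditions of Theorem 2.1. They work on a space where $V_p(x)+\sqrt k(I_p(x)-x)\to V(x)$ uniformly, almost surely. By (3), that space is a coupling, so their Theorems 2.2 and 2.3 follow in full. Assumption 2.2 and condition (2) are not needed for convergence in distribution.

**Remark 2.** Two displays are corrupted in the copy of that paper available to us. Their condition (8), our (3), lacks the normalization $p/k$ required by their definition of the process, and the formula for $\sigma_\gamma^2$ is garbled. The value above is derived in Section 3.4. It is the classical i.i.d. variance, as it must be when $R\equiv0$.

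## 3. Proofs from Section 2

### 3.1. Proof of Lemma 2.1

If $T(t_p)\sim ck/p$ for some $c>0$, then $t_p$ is intermediate. By (1), so is $\tau_xt_p$, and Assumption 2.1 gives
$$
T_p(\tau_xt_p)\sim T(\tau_xt_p)\sim cxk/p,\qquad x>0. \tag{6}
$$

Let $v_p=\inf\{t:T(t)\le k/p\}$. Since (1) excludes an atom at $x^*$, we have $v_p<x^*$ and $v_p\to x^*$. For every $x>1$,
$$
T(v_p)\le k/p<T(\tau_xv_p)\sim xT(v_p),
$$
so $T(v_p)\sim k/p$. By (6), eventually $\tau_2v_p<u_p<\tau_{1/2}v_p$. Hence $u_p$ is intermediate and $T(u_p)\sim T_p(u_p)=k/p$. Now (6) gives $I_p(x)\to x$, and
$$
\operatorname{cov}(V_p(x),V_p(y))=I_p(\min\{x,y\})-\frac pkH_p(\tau_xu_p,\tau_yu_p)\to K(x,y).
$$

Finally, the differences $T_{pi}(s)-T_{pi}(s')$ have the same sign for all $i$, so
$$
|H_p(s,t)-H_p(s',t')|\le|T_p(s)-T_p(s')|+|T_p(t)-T_p(t')|.
$$
With $w_p=\tau_cu_p$, this and (6) show that $\frac pkH_p(\tau_xw_p,\tau_yw_p)$ and $\frac pkH_p(\tau_{cx}u_p,\tau_{cy}u_p)$ have the same limit. By Assumption 2.4, their limits are $cR(x,y)$ and $R(cx,cy)$. ∎

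### 3.2. Proof of Theorem 2.1

We use the standard criterion for weak convergence in $\ell^\infty([0,2])$. Convergence of the finite-dimensional distributions, together with asymptotic uniform equicontinuity in probability, implies weak convergence to a limit with uniformly continuous paths (van der Vaart and Wellner, 1996, Section 1.5). The finite-dimensional distributions converge by Lemma 2.1 and Lindeberg's theorem, because the summands of $V_p$ are bounded by $k^{-1/2}$.

For $0\le x<y\le2$, put $d=I_p(y)-I_p(x)$ and $\omega_p(x,y)=\sup_{x\le z\le y}|V_p(z)-V_p(x)|$. Let $\varepsilon_i$ be independent random signs, independent of the data. The symmetrization inequality (ibid., Lemma 2.3.6) gives, for $r\ge1$ and with $\tau_0u_p:=\infty$,
$$
\mathbb E\,\omega_p^r(x,y)\le2^rk^{-r/2}\,\mathbb E\sup_{x\le z\le y}\Big|\sum_{i=1}^p\varepsilon_i\mathbf 1[\tau_zu_p<X_i\le\tau_xu_p]\Big|^r .
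$$
Given the data, the last sum runs through a simple random walk $S_0,\dots,S_N$, where $N$ counts the observations in $(\tau_yu_p,\tau_xu_p]$. For fixed $n$, Lévy's inequality gives $\mathbb E\max_{l\le n}|S_l|^r\le2\mathbb E|S_n|^r$, and we have $\mathbb ES_n^2=n$ and $\mathbb ES_n^4\le3n^2$. Since $\mathbb EN=kd$ and $\mathbb EN^2\le k^2d^2+kd$, it follows that
$$
\mathbb E\,\omega_p^2(x,y)\le8d,\qquad \mathbb E\,\omega_p^4(x,y)\le96(d^2+d/k). \tag{7}
$$

The first bound shows that $\sup_{[0,2]}|V_p|=O_P(1)$. Summing the second over $m$ equal subintervals gives
$$
\limsup_{p\to\infty}\mathbb E\max_{1\le l\le m}\omega_p^4\Big(\frac{2l-2}m,\frac{2l}m\Big)\le\frac{384}m .
$$
Thus $V_p$ is asymptotically equicontinuous on $[0,2]$, and so is $V_p(x)/x^\eta$ on every $[\epsilon,2]$ with $\epsilon>0$.

It remains to control the origin. If $\gamma\ne0$, choose $\beta\in(2\eta,1)$. In this case $\tau_xt$ equals $tx^{-\gamma}$ or $x^*-(x^*-t)x^{-\gamma}$, so $\tau_x\tau_y=\tau_{xy}$. By (1), $T(\tau_{1/2}t)\le2^{-\beta}T(t)$ for $t$ close to $x^*$, and iterating gives (2) for $x=2^{-l}$.

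For every $\gamma$, Assumption 2.2 and $T(u_p)\sim k/p$ now yield $I_p(2^{-l})\le C'2^{-l\beta}$ for all large $p$ and $l$. By (7), for all large $p$ and $m$,
$$
\mathbb E\sup_{0<x\le2^{-m}}\frac{|V_p(x)|}{x^\eta}\le\sum_{l\ge m}2^{(l+1)\eta}\,\mathbb E\,\omega_p(0,2^{-l})\le2^\eta\sqrt{8C'}\sum_{l\ge m}2^{-l(\beta/2-\eta)} .
$$
The right side does not depend on $p$ and tends to $0$ as $m\to\infty$. ∎

### 3.3. Proof of Theorem 2.2

Decreasing $\eta$ preserves (3), so assume $\eta\le1$. Then, for large $p$,
$$
\operatorname{var}V_p(x)\le I_p(x)\le2x^\eta,\qquad0<x\le1. \tag{8}
$$
Standardize the data by
$$
Y_i=\begin{cases}\gamma^{-1}\log(X_i/u_p),&\gamma>0,\\ (X_i-u_p)/f(u_p),&\gamma\le0,\end{cases}
$$
where the logarithm of a nonpositive number is $-\infty$. In both cases, $X_i>\tau_xu_p$ if and only if $Y_i>\phi(x)$. Let $\hat Y=Y_{p-k:p}$, and define the nonincreasing functions
$$
G_0(y)=\frac1k\sum_{i=1}^p\mathbf 1[Y_i>y],\qquad G_j(y)=\frac1k\sum_{i=1}^p(Y_i-y)_+^j=j\int_y^\infty G_{j-1}(z)\,dz,\quad j\ge1 .
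$$
Note that $G_0(\phi(x))=I_p(x)+V_p(x)/\sqrt k$.

**Step 1: the fixed threshold.** By (8), $I_p(0+)=0$, so almost surely every $Y_i<\phi(0+)$. Hence $(Y_i)_+^j=\int\mathbf 1[Y_i>\phi(x)]\,\nu_j(dx)$ for $j\ge1$. It follows that, for all $j\ge0$,
$$
\sqrt k\,(G_j(0)-\mu_j)=\int V_p\,d\nu_j+\int\sqrt k\,(I_p(x)-x)\,\nu_j(dx)=\int V_p\,d\nu_j+o(1), \tag{9}
$$
where the last equality is (3). By (8), the centered variable $\int V_p\,d\nu_j$ is bounded in $L^1$. Therefore $G_j(0)\to\mu_j$ in probability, and $\mathbb EG_j(0)\to\mu_j$.

**Step 2: locating the random threshold.** Put $B_p=V_p(1)=\sqrt k(G_0(0)-1)$, which is $O_P(1)$. We claim that
$$
\sqrt k\,\hat Y=B_p+o_P(1). \tag{10}
$$
For fixed $c\in\mathbb R$ let
$$
D_p(c)=\sqrt k\,\{G_0(0)-G_0(c/\sqrt k)\},\qquad x_p=\phi^{-1}(c/\sqrt k)=1-c/\sqrt k+O(1/k).
$$
Up to sign, $\sqrt kD_p(c)$ is a sum of independent indicators. By (3),
$$
\mathbb ED_p(c)=\sqrt k\,(1-I_p(x_p))\to c,\qquad\operatorname{var}D_p(c)\le|1-I_p(x_p)|\to0 .
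$$
So $D_p(c)\to c$ in probability. As $D_p$ is monotone, comparison on a finite grid makes this convergence uniform on bounded intervals. For every $\epsilon>0$ we conclude that
$$
\sqrt k\,\Big\{G_0\Big(\frac{B_p\pm\epsilon}{\sqrt k}\Big)-1\Big\}=B_p-D_p(B_p\pm\epsilon)\xrightarrow{P}\mp\epsilon .
$$
Since $\hat Y\le y$ if and only if $G_0(y)\le1$, this proves (10).

**Step 3: moving the threshold.** We show by induction that, for all $j\ge1$,
$$
\sqrt k\,(G_j(\hat Y)-\mu_j)=L_j(V_p)+o_P(1). \tag{11}
$$
The induction step needs only $G_{j-1}(\hat Y)\to\mu_{j-1}$ in probability. For $j=1$ this holds because $G_0(\hat Y)=1$ in the absence of ties. For $j>1$ it follows from (11) at $j-1$.

Between $0$ and $\hat Y$, the monotone function $G_{j-1}$ lies between $G_{j-1}(0)$ and $G_{j-1}(\hat Y)$, both of which tend to $\mu_{j-1}$. Hence
$$
G_j(0)-G_j(\hat Y)=j\int_0^{\hat Y}G_{j-1}(z)\,dz=j\hat Y\,(\mu_{j-1}+o_P(1)).
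$$
Combining this with (9) and (10) gives (11).

**Step 4: the logarithms.** If $\gamma>0$, then $M_p^{(j)}/s_p^j=G_j(\hat Y)$, so (11) is (5). If $\gamma\le0$, then
$$
\frac{X_i}{X_{p-k:p}}=1+\hat s\,(Y_i-\hat Y),\qquad \hat s=\frac{s_p}{1+s_p\hat Y}=s_p\,(1+o_P(s_p)).
$$
The inequality $0\le z^j-\log^j(1+z)\le jz^{j+1}$, valid for $z\ge0$, gives with probability tending to one
$$
\big|M_p^{(j)}/\hat s^j-G_j(\hat Y)\big|\le j\hat s\,G_{j+1}(\hat Y).
$$
By (11) at $j+1$, the right side is $O_P(s_p)$. Thus $M_p^{(j)}/s_p^j=G_j(\hat Y)+O_P(s_p)$, and (5) follows from (4) and (11).

**Step 5: the limit.** Any finite linear combination of the $L_j(V_p)$ equals $\int V_p\,d\nu$ for some $\nu=\sum_{j=0}^Jc_j\nu_j$. By Step 1,
$$
\int V_p\,d\nu=\frac1{\sqrt k}\sum_{i=1}^p\{h(Y_i)-\mathbb Eh(Y_i)\},\qquad h(y)=\mathbf 1[y>0]\sum_{j=0}^Jc_jy^j .
$$
By (8), $|\operatorname{cov}(V_p(x),V_p(y))|\le2(xy)^{\eta/2}$. Lemma 2.1 and dominated convergence show that the variance of this sum tends to $\iint K\,d\nu\,d\nu=\operatorname{var}\int V\,d\nu$. Moreover,
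$$
k^{-3/2}\sum_{i=1}^p\mathbb E|h(Y_i)|^3=O(k^{-1/2})\,\{\mathbb EG_0(0)+\mathbb EG_{3J}(0)\}\to0 .
$$
Lyapunov's theorem (or Chebyshev's inequality, if the limiting variance is zero) and the Cramér–Wold device give the joint convergence in distribution.

On a coupling, $V_p(x)-V(x)$ tends to $0$ in probability and has $L^2$-norm at most $3x^{\eta/2}$. It therefore tends to $0$ in $L^1$. Dominated convergence gives $\mathbb E\int|V_p-V|\,d\nu_j\to0$ for every $j\ge0$, so $L_j(V_p)\to M_j$ in probability. ∎

### 3.4. Proof of Theorem 2.3

We have $\hat\gamma_H=s_p\,(M_p^{(1)}/s_p)$, where either $s_p=\gamma>0$ and $\mu_1=1$, or $\sqrt ks_p\to0$. Theorem 2.2 thus gives the limit $\Gamma_+$.

Next, $\hat\gamma_-=\Psi(M_p^{(1)}/s_p,M_p^{(2)}/s_p^2)$ with $\Psi(x,y)=1-\frac12(1-x^2/y)^{-1}$. At $(\mu_1,\mu_2)$, the function $\Psi$ has value $-a=\gamma_-$ and gradient
$$
(1+a)^2(1+2a)\,\big(-2,\ \tfrac12(1+2a)\big).
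$$
The delta method, used as in Dekkers, Einmahl and de Haan (1989), gives $\Gamma_-$ and hence $\Gamma$.

It remains to compute the variances. For $0<u\le1$ put $\kappa(u)=1-R(1,1/u)$. By homogeneity, $K(uv,v)=uv\,\kappa(u)$, and by definition
$$
(1+b)\int_0^1u^b\kappa(u)\,du=1-m_R(b). \tag{12}
$$
Both $M_1$ and $\Gamma$ have the form
$$
Z=\alpha V(1)+\int_0^1V(x)g(x)\frac{dx}x,\qquad\alpha=-\int_0^1g(x)\,dx ,
$$
in the cases needed below. Expand the variance, and substitute $x=uv$ in the double integral over $x<v$. This gives
$$
\operatorname{var}Z=\alpha^2\kappa(1)+2\int_0^1\kappa(u)q(u)\,du, \tag{13}
$$
where
$$
q(u)=\alpha g(u)+\int_0^1g(uv)g(v)\,dv=\int_0^1\{g(uv)-g(u)\}\,g(v)\,dv .
$$

*The Hill estimator, $\gamma>0$.* For $Z=M_1$ we have $\alpha=-1$ and $g=1$. So $q=0$ and $\operatorname{var}M_1=1-R(1,1)$. For $\gamma\le0$, $\Gamma_+=0$.

*The moment estimator, $\gamma\ge0$.* For $Z=\Gamma$ we have $\alpha=1-\gamma$ and $g(x)=\gamma-2-\log x$. Then
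$$
q(u)=\int_0^1(-\log v)(\gamma-2-\log v)\,dv=\gamma ,
$$
and (12) and (13) give
$$
\operatorname{var}\Gamma=(1-\gamma)^2(1-R(1,1))+2\gamma(1-m_R(0))=\sigma_\gamma^2(1-\nabla_\gamma).
$$

*The moment estimator, $\gamma=-a<0$.* For $Z=\Gamma$ we have
$$
\alpha=(1+a)(1+2a),\qquad g(x)=\frac{(1+a)^2(1+2a)}a\,\{x^a-(1+2a)x^{2a}\}.
$$
Integrating powers gives
$$
\int_0^1(v^a-1)g(v)\,dv=\frac{2a^2(1+a)}{1+3a},\qquad\int_0^1(v^{2a}-1)g(v)\,dv=\frac{6a^2(1+a)(1+2a)}{(1+3a)(1+4a)} .
$$
With $A=(1+a)^2(1+2a)/\{(1+3a)(1+4a)\}$, it follows that
$$
2q(u)=A\,\big\{4a(1+4a)(1+a)u^a-12a(1+a)(1+2a)^2u^{2a}\big\}.
$$
By (12) and (13),
$$
\begin{aligned}
\operatorname{var}\Gamma=A\,\big\{&(1+2a)(1+3a)(1+4a)\,(1-R(1,1))+4a(1+4a)\,(1-m_R(a))\\
&-12a(1+a)(1+2a)\,(1-m_R(2a))\big\}.
\end{aligned}
$$
The three coefficients inside the braces sum to $1+a+6a^2$. Substituting $a=-\gamma$ yields $\sigma_\gamma^2(1-\nabla_\gamma)$. ∎
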